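# Communication-Optimal Graph Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distributed graph filter is paid for in bits sent between neighbors. For the finite impulse response (FIR) and autoregressive moving average (ARMA) recursions in use, the number of bits per edge grows at least linearly with the FIR order $D$ that the response requires. This paper determines the cost when all deterministic protocols are allowed. Suppose that the graph is unknown to the designer and stays fixed for $T$ consecutive signals. For responses of bounded variation and fixed accuracy, the optimal cost per edge and per signal is $1+\sqrt{D/T}$, up to logarithmic factors. The upper bound holds on every graph and is attained by a new implementation of ARMA filters, with the latency of an FIR filter. The lower bound holds on a bounded-degree lattice and covers nonlinear and adaptive protocols. In particular, the optimal cost of solving one positive definite system with condition number $\kappa$ over a network scales as $\kappa^{1/4}$ bits per edge, whereas Chebyshev iteration uses $\kappa^{1/2}$.

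## I. Introduction

Graph filters shape the spectrum of a signal that lives on the nodes of a graph. They underlie denoising, interpolation, wavelets and learning on graphs [1], [2]. When the nodes are physical devices, the filter must be computed by exchanges between neighbors, and communication is often the main expense.

The standard distributed filter is a Chebyshev polynomial approximation [3]. If its order is $D$, every edge carries $D$ messages in each direction. Isufi, Loukas, Simonetto and Leus [4] introduced ARMA graph filters. These have a rational response, are designed without knowledge of the graph, and are intended for signals and graphs that change over time. Rational functions can approximate sharp responses with exponentially smaller order than polynomials. However, an ARMA recursion stopped after finitely many iterations is an FIR filter [4, Remark 1], so the smaller order saves no communication. This leaves three questions. Can rational filters be made cheaper than polynomial ones? What does it cost not to know the graph? What does it cost when the graph changes?

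Later work improved the ARMA design [5] and fitted node- or edge-dependent coefficients to a known graph [6], [7], while still using every edge in every round. Distributed Laplacian solvers [8], [9] break this pattern, but they rely on spectral sparsification, which does not cover the complex poles of a selective filter. Related lower bounds count matrix–vector products [10], rounds of structured algorithms [11], or bits of one-way protocols [12]. None of these gives the total traffic that a network needs for filtering.

We answer the three questions with two results.

*(i) Filters with square-root cost (Sections III and IV).* An ARMA filter of order $K$ and time constant $\tau$ can be run with about $K$ messages per edge and signal, after a one-time expense of about $\tau$ per edge. The parallel recursion of [4] pays the product $K\tau$ for every signal. Balancing order against time constant gives cost $\tilde O(1+\sqrt{D/T})$ on every graph that lasts for $T$ signals. The saving over FIR filters is quadratic for a single signal and exponential for a long-lived graph.

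*(ii) A matching lower bound (Section V).* For every response, each deterministic protocol has cost $\tilde\Omega(\sqrt{D/T})$ at fixed accuracy. Thus ARMA filters are communication-optimal for responses of bounded variation, and the square-root term is the price of an unknown, changing graph.

The upper bound combines elimination along separators [13], sparse covers and network decompositions [14], [15], and shift-and-invert approximation [16]. The lower bound borrows the density increments of simulation theorems [17], [18], the two witnesses of a span program [19], and a counting argument for linear arrays [20].

**Notation and terminology.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\Pi_X$ for the orthogonal projection onto $X$, and $\jmath=\sqrt{-1}$. The letters $c,C$ denote positive absolute constants that may change between occurrences. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of the logarithms of the network size, $T$, $1/\varepsilon$, the running time and the filter parameters.

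## II. Preliminaries

Consider a connected undirected graph with at most $N$ nodes and with $M\ge1$ edges. As in [4], its representation matrix $L$ is real, symmetric and *local*: $L_{ij}=0$ if $i\ne j$ are not neighbors. We shift and scale so that $\|L\|\le1$.

**Graph filters.** A response is a function $h:[-1,1]\to[-1,1]$, and the filter is $h(L)$. We assume that $g(\theta)=h(\cos\theta)$ is $\Lambda$-Lipschitz with $\Lambda\ge2$; this constant enters only through its logarithm. Let $V$ be the total variation of $h$. The *FIR order* $D(\varepsilon)$ is the least degree of a polynomial within $\varepsilon$ of $h$ on $[-1,1]$.

We use two classical facts [21]. By Bernstein's inequality, a trigonometric polynomial $P$ of degree $d$ has $\max|P'|\le d\max|P|$. By the Jackson–Korneichuk inequality, some polynomial of degree less than $d$ approximates $h$ within $\max_{|\theta-\theta'|\le\pi/d}|g(\theta)-g(\theta')|$.

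**ARMA filters.** An ARMA$_K$ response has the form

$$h(\lambda)=r_0+\sum_{k=1}^K\frac{r_k}{\lambda-p_k}. \tag{1}$$

Its *time constant* is at most $\tau\ge1$ if every pole equals $\cos(\theta+\jmath\sigma)$ for some real $\theta$ and some $\sigma\ge1/\tau$. The recursion of [4] for a pole $p$ converges like $|p|^{-t}\ge e^{-\sigma t}$, and therefore needs on the order of $1/\sigma$ iterations or more.

**Distributed implementation.** Each node has an identifier of $O(\log N)$ bits. It knows $N$, $T$, $h$, the accuracy $\varepsilon<1/2$, its neighbors and its own row of $L$. Time consists of $T$ slots of $R$ synchronous rounds. In a round, a node may send any bit string, or nothing, to each neighbor.

At the start of slot $t$, each node receives its entry of a signal $x_t$ with $\|x_t\|\le1$. At the end of the slot it outputs its entry of $z_t$, and we require

$$\|z_t-h(L)x_t\|\le\varepsilon .$$

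Messages and outputs are arbitrary deterministic Borel functions of what the node has seen. The *cost* is the worst case, over graphs and signals, of the total number of bits divided by $MT$. Bits spent on learning the graph are included. A graph that changes every $T$ slots is handled by restarting the protocol.

## III. Clustered ARMA Graph Filters

Clusters of radius $r$ can be chosen so that only about $M/r$ edges run between them. Sending one number from each such edge to a cluster leader then costs about $M$ messages, whatever $r$ is. We use this at all dyadic radii.

### A. Clustering

We rely on the following result of Rozhoň and Ghaffari [15, Theorem 2.12]. For every $k$, a deterministic algorithm with $k\,\mathrm{polylog}N$ rounds and $O(\log N)$-bit messages splits the nodes into clusters of $\chi=O(\log N)$ colors. Distinct clusters of one color are more than $k$ hops apart. Each cluster is spanned by a rooted tree of depth $k\,\mathrm{polylog}N$, which may pass through other nodes. We call its root the *leader*.

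**Lemma 1.** *For each integer $r\ge1$, the network can build regions with leaders, and a partition of the nodes, using $\tilde O(Mr)$ bits and $\tilde O(r)$ rounds, such that:*

*(a) each node lies in at most $\chi$ regions and has routes of length $\tilde O(r)$ to their leaders, and one of these regions contains its $r$-hop neighborhood;*

*(b) each leader knows the submatrix of $L$ on its region, to any prescribed polylogarithmic number of bits;*

*(c) each part lies in a region whose leader knows it, and at most $\chi M/r$ edges join different parts.*

*Proof.* Take $k=2r$ and grow each cluster by $r$ hops using breadth-first search. The results are the regions, and regions of one color are disjoint. Each node sends its incident edges, its rounded row entries and its distance from the cluster to each of its leaders. Replies retrace these routes. This gives (a) and (b).

The edge boundaries of the $j$-hop neighborhoods of a cluster, for $0\le j<r$, are disjoint and lie inside its region. The leader chooses the $j$ with the smallest boundary. The chosen boundaries contain at most $M/r$ edges per color. Each node joins the chosen neighborhood of smallest color that contains it, and informs that leader and its own neighbors. An edge between two parts lies in the chosen boundary of one of them, which gives (c). ∎

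### B. ARMA$_K$ filters

**Theorem 1.** *After a set-up of $\tilde O(\tau)$ rounds and $\tilde O(\tau)$ bits per edge, any filter (1) of time constant at most $\tau$ can be applied to a signal, with error $\varepsilon$, using $\tilde O(\tau)$ rounds and $\tilde O(K)$ bits per edge.*

*Proof.* The branches run in parallel, each with accuracy $\varepsilon/(1+\sum|r_k|)$. It therefore suffices to apply one resolvent $G=(L-pI)^{-1}$. The pole is at distance at least $\cosh(1/\tau)-1\ge1/(2\tau^2)$ from $[-1,1]$. The $k$-th Chebyshev coefficient of $1/(\lambda-p)$ has modulus at most $2e^{-k\sigma}/\sinh\sigma\le2\tau e^{-k/\tau}$. So a polynomial $P$ of degree $d=O(\tau\log(\tau/\eta))$ approximates this function within $\eta$.

The set-up applies Lemma 1 with $r=2^i$ for $i=0,\dots,s$, where $s=\lceil\log_2d\rceil$. Let $L_i$ be the block-diagonal part of $L$ for the $i$-th partition, and put

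$$E_i=L-L_i,\qquad G_i=(L_i-pI)^{-1}.$$

Since $L_i$ is symmetric with $\|L_i\|\le1$, we have $\|G_i\|\le2\tau^2$. Let $S_0$ contain all nodes, and let $S_{i+1}$ contain the endpoints of the edges cut by the $i$-th partition. Then $|S_i|\le4\chi M/2^i$. Multiplication by $E_i$ takes one exchange between neighbors, and it reads and writes only entries in $S_{i+1}$.

We define a routine $\mathrm{Solve}(i,v)$ that takes a vector supported on $S_i$ and returns the entries of $Gv$ on $S_i$. For $i\le s$ it has three steps:

1. Compute $u=G_iv$ on $S_{i+1}$.
2. Compute $u'=\mathrm{Solve}(i+1,-E_iu)$.
3. Return $G_i\big(v-E_i(u+u')\big)$ on $S_i$.

The identity $G=G_i-GE_iG_i$ shows that $u+u'=Gv$ on $S_{i+1}$. The identity $G=G_i-G_iE_iG$ then shows that step 3 is correct.

In steps 1 and 3, the nodes of $S_i\cup S_{i+1}$ send their entries to the leaders of their parts. The leaders apply their blocks of $G_i$ and return the requested entries. This takes $\tilde O(2^i)$ rounds and $(|S_i|+|S_{i+1}|)\,\tilde O(2^i)=\tilde O(M)$ messages.

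For $i=s+1$, each node of $S_{s+1}$ sends its entry to all its leaders at level $s$. An entry of $P(L)v$ depends only on the $d$-hop neighborhood of its node, so one of these leaders can compute and return it. This again takes $\tilde O(M)$ messages. Hence $\mathrm{Solve}(0,x)$ uses $\tilde O(M)$ messages and $\tilde O(\tau)$ rounds.

It remains to bound the word length. The computation consists of $O(s)$ linear operations of norm $O(\tau^2)$. If all transmitted numbers, including the entries of $L$, are rounded to within $\eta$, the final error is at most $\eta(N\tau)^{O(s)}$. Take $\log(1/\eta)=C\log^2(N\tau/\varepsilon)$. Then $s=O(\log(N\tau/\varepsilon)+\log C)$, so the error is below $\varepsilon$ for large $C$, and each message has $\tilde O(1)$ bits. ∎

**Remark 1.** The filter coefficients remain independent of the graph. The stability condition $|p_k|>1$ of [4] is not needed: any pole outside $[-1,1]$ is allowed.

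## IV. ARMA Filter Design

By Theorem 1, an ARMA filter costs $\tilde O(K+\tau/T)$. A small order forces the poles close to the spectrum and makes $\tau$ large. The design must therefore balance the two terms.

### A. The filter design problem

We start with a low-pass filter whose transition band has width $\delta$ in the variable $\theta$.

**Theorem 2.** *Let $0\le\theta_-<\theta_+\le\pi$, $\delta=\theta_+-\theta_-$ and $\tau\ge1$. There is a response $\phi$ with values in $[0,1]$ such that $\phi(\cos\theta)\le\varepsilon$ for $\theta\le\theta_-$ and $\phi(\cos\theta)\ge1-\varepsilon$ for $\theta\ge\theta_+$. After the set-up of Theorem 1, it can be applied with error $\varepsilon$ using $\tilde O(1/\delta)$ rounds and $\tilde O(1+1/(\delta\tau))$ bits per edge.*

*Proof.* By narrowing the band and decreasing $\tau$, assume $\delta\le1$ and $\delta\tau\le1$. By the symmetry $\lambda\mapsto-\lambda$, $\phi\mapsto1-\phi$, assume $\theta_0=(\theta_-+\theta_+)/2\le\pi/2$.

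We first widen the band. We construct an ARMA response $\rho$ with $|\rho|\le1$, order $O(\log2\tau)$ and time constant at most $\tau$, such that the values of $\arccos\rho$ on the passband and on the stopband lie on opposite sides of an interval of length

$$\delta'=c\,\delta\tau/\log2\tau.$$

*Case $\theta_0<1/\tau$.* Put $u=\tau\sin(\theta/2)$ and $\rho=(1-u^2)/(1+u^2)$. As a function of $\lambda$, its only pole is $1+2/\tau^2\ge\cosh(1/\tau)$. The function $\arccos\rho=2\arctan u$ increases with $\theta$. Its derivative is at least $\tau/4$ on $[0,2/\tau]$, which contains the transition band.

*Case $\theta_0\ge1/\tau$.* In the variable $\lambda$, the transition band has center $\lambda_0=\cos\theta_0\cos(\delta/2)$ and half-width $\sin\theta_0\sin(\delta/2)\ge\theta_0\delta/5$. Put $\eta_i=2^i\cdot3\theta_0/\tau$, choose $l=O(\log2\tau)$ with $\eta_{l-1}\ge2$, and set

$$\rho(\lambda)=\frac1l\sum_{i=0}^{l-1}\frac{2\eta_i(\lambda-\lambda_0)}{(\lambda-\lambda_0)^2+\eta_i^2}.$$

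Suppose $\lambda_0+\jmath\eta=\cos(\theta+\jmath\sigma)$ with $0\le\sigma<1/\tau$. Then $\sin^2\theta\le1-\lambda_0^2+\sigma^2\le3\theta_0^2$, so $|\eta|=|\sin\theta|\sinh\sigma<\eta_0$. Hence the poles $\lambda_0\pm\jmath\eta_i$ have time constant at most $\tau$.

All terms have the sign of $\lambda-\lambda_0$ and modulus at most one. Let $\lambda$ lie outside the transition band. If $|\lambda-\lambda_0|\le\eta_0$, the first term has modulus at least $\delta\tau/15$. Otherwise some $\eta_i$ is within a factor two of $|\lambda-\lambda_0|$, and that term has modulus at least $4/5$. This gives the separation.

Now take a polynomial $P:[-1,1]\to[0,1]$ of degree $\tilde O(1/\delta')$ that is at most $\varepsilon$ on the stopband side of the widened band and at least $1-\varepsilon$ on the other side. It is obtained in the usual way, by convolving an even step function with the normalized kernel $(\sin(k\theta/2)/\sin(\theta/2))^{2j}$, where $k=\lceil C/\delta'\rceil$ and $j=O(\log(k/\varepsilon))$.

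Set $\phi=P\circ\rho$, and evaluate it by the Chebyshev recurrence in $\rho(L)$, using Theorem 1 for each multiplication. Since $\rho(L)$ is symmetric with norm at most one, errors grow only polynomially in $\deg P$. ∎

Choosing $\tau$ of order $\min\{1/\delta,\sqrt{T/\delta}\}$ gives a low-pass filter of cost

$$\tilde O\big(1+1/\sqrt{\delta T}\big), \tag{2}$$

with polylogarithmic dependence on the accuracy. A general response is a sum of such steps.

**Theorem 3.** *Let $D=D(\varepsilon/16)$. Every response has a protocol with $R=\tilde O(1+D/\varepsilon)$ and cost*

$$\tilde O\left(\frac V\varepsilon+\frac1\varepsilon\sqrt{\frac{VD}{T}}\right).$$

*Proof.* Put $\theta_0=0$, and let $\theta_k$ be the first point after $\theta_{k-1}$ at which $g$ has changed by $\varepsilon/4$. This yields $K\le4V/\varepsilon$ intervals in $[0,\pi]$. If $K=0$, a constant filter suffices.

Otherwise, a polynomial of degree $D$ within $\varepsilon/16$ of $h$ is bounded by 2 and changes by at least $\varepsilon/8$ over each interval. By Bernstein's inequality, each interval has length at least $1/D'$, where $D'=16D/\varepsilon$.

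Let $\phi_k$ be the filter of Theorem 2 for $[\theta_{k-1},\theta_k]$, with accuracy $\varepsilon/K$. Each $\theta$ lies in the interior of at most one transition band. Hence

$$g(0)+\sum_{k=1}^K\big(g(\theta_k)-g(\theta_{k-1})\big)\phi_k$$

is within $3\varepsilon/4$ of $h$, and it is computed with error at most $\varepsilon/4$. The cost is $\tilde O(\tau/T+K+KD'/\tau)$. Take $\tau=\min\{D',\sqrt{KD'T}\}$. ∎

### B. Denoising and interpolation

The first-order denoising and interpolation problems of [4] are local positive definite systems. After scaling, such a system has spectrum in $[1,1+\kappa]$ with $\kappa\ge1$, and solving it means applying

$$h(\lambda)=\frac1{1+\kappa(1+\lambda)/2}.$$

For $1\le\tau\le\sqrt\kappa$, put $u^2=\tau^2(1+\lambda)/2$ and $\rho=(1-u^2)/(1+u^2)$. This is an ARMA$_1$ response of time constant at most $\tau$, and

$$h=\frac{1+\rho}{(1+\rho)+(\kappa/\tau^2)(1-\rho)}.$$

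The denominator lies in $[2,2\kappa/\tau^2]$, so Chebyshev iteration inverts it with $\tilde O(\sqrt\kappa/\tau)$ applications of $\rho(L)$. With $\tau=\min\{\sqrt\kappa,\kappa^{1/4}\sqrt T\}$, the latency is $\tilde O(\sqrt\kappa)$ and the cost is

$$\tilde O\big(1+\kappa^{1/4}/\sqrt T\big). \tag{3}$$

## V. The Price of Time-Variations

The square-root terms above come from learning each new graph. We now show that no protocol avoids them.

**Theorem 4.** *Let $D=D(5\varepsilon)$ and $\nu=\log(NR\Lambda/\varepsilon)$. If $D\ge C\varepsilon^{-9}\nu^2T$ and $N\ge CDT$, then every protocol for $h$ has cost at least*

$$c\,\varepsilon^9\nu^{-2}\sqrt{D/T}.$$

*This holds on a fixed bounded-degree lattice, even if only the entries of $L$ and the signals are unknown.*

For bounded $V$ and polynomial running time, Theorems 3 and 4 agree up to logarithms, powers of $\varepsilon$, and a constant factor in the accuracy at which $D$ is measured. For small fixed $\varepsilon$, Bernstein's inequality gives $D=\Omega(1/\delta)$ for low-pass filters and $D=\Omega(\sqrt\kappa)$ in Section IV-B. So (2) and (3) are optimal up to logarithms.

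### A. A two-party problem

Alice holds $A$ and Bob holds $B$, both real $n\times n$ matrices of norm at most 3. In each of $T$ slots, a unit vector $x_t$ is announced to both, and they exchange bits according to a deterministic Borel protocol. The transcript determines who speaks and when a slot ends.

**Lemma 2.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $0<\xi\le1/1400$, $\gamma=c_0\xi^4$, $m\ge C_0$ and $n\ge52Tm/\gamma$. Suppose that, over all matrices and signals, the protocol has at most $2^E$ transcripts, each of length at most $S$, where $S\ge2$ and*

$$\log S\le\gamma n/4,\qquad E\log S+2\le\gamma nTm/4. \tag{4}$$

*Then, for some $t$ and some $x_1,\dots,x_t$, two input pairs give the same transcript through slot $t$, and their sums $Z_\pm=A_\pm+B_\pm$ admit vectors $y,w$ with*

$$\|Z_+y\|\le2^{-m},\qquad\|y-x_t\|\le C\xi, \tag{5}$$

$$\|Z_-^\top w-x_t\|\le2^{-m},\qquad\|w\|\le Cm/\xi^3. \tag{6}$$

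(See the appendix for the proof.)

In words, the players cannot tell whether $x_t$ is close to a null vector of $A+B$ or lies in its row space.

### B. Proof of Theorem 4

**Parameters.** By the Jackson–Korneichuk inequality, there are $\theta_1,\theta_2\in[0,\pi]$ with $|\theta_1-\theta_2|\le\pi/D$ and $|g(\theta_1)-g(\theta_2)|>5\varepsilon$. By the symmetry $L\mapsto-L$, assume $\theta_1\le\pi/2$. Put $a=\sin(\theta_1/2)$ and $b=\sin(\theta_2/2)$. Then $a,b\in[0,3/4]$ and $|a-b|\le2/D$.

Choose small constants $c_1$ and then $c_2$, and set

$$\xi=c_1\varepsilon,\qquad m=\big\lfloor c_2\varepsilon^{9/2}\sqrt{D/T}\big\rfloor,\qquad n=\lceil52Tm/\gamma\rceil .$$

Then $nm\le\xi^5D$ and $n^2=O(DT)$. The hypothesis on $D$ makes $m$ as large a multiple of $\nu$ as we need.

**A lattice that encodes $A+B$.** Let $P:\mathbb R^{2n}\to\mathbb R^n$ keep the first $n$ coordinates, and put

$$U_A=\{(u,Au):u\in\mathbb R^n\},\qquad U_B=\{(u,-Bu):u\in\mathbb R^n\}.$$

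Every orthogonal $2n\times2n$ matrix is a product of $4n$ tridiagonal orthogonal matrices, by parallel Givens elimination [22]. We can therefore choose tridiagonal orthogonal $O_1,\dots,O_{12n}$, in a Borel way, such that:

- the first $4n$ depend only on $A$, and $O_{4n}\cdots O_1$ maps $\ker P$ onto $U_A$;
- the middle $4n$ equal the identity;
- the last $4n$ depend only on $B$, and $O_{12n}\cdots O_{8n+1}$ maps $U_B$ onto $\ker P$.

For $q=(q_0,\dots,q_{12n})$ with $q_s\in\mathbb R^{2n}$, define

$$\Gamma q=\big(Pq_0,\ q_1-O_1q_0,\ \dots,\ q_{12n}-O_{12n}q_{12n-1},\ Pq_{12n}\big),\qquad J^\top q=Pq_{4n}.$$

Then $\|\Gamma\|\le2$. Write $Z=A+B$. We need two properties.

First, given $y$, put $q_{4n}=(y,Ay)$ and extend it in both directions by $q_s=O_sq_{s-1}$. Only the last block of $\Gamma q$ can be nonzero, and its norm is the distance from $(y,Ay)$ to $U_B$. Thus

$$J^\top q=y,\qquad\|\Gamma q\|\le\|Zy\|,\qquad\|q\|\le C\sqrt n\,\|y\|. \tag{7}$$

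Second, given $w$, we have $(A^\top w,-w)\perp U_A$ and $(B^\top w,w)\perp U_B$. Transport the first vector from layer $4n$ to layer $0$, and the second to layer $12n$, using the matrices $O_s$. Both end in the range of $P^\top$. By telescoping, the inner product of $q_{4n}$ with either vector is a signed sum of inner products of the blocks of $\Gamma q$ with its transports. The two vectors add up to $(Z^\top w,0)$. So there is a vector $e$ with

$$\Gamma^\top e=JZ^\top w,\qquad\|e\|\le C\sqrt n\,\|w\|. \tag{8}$$

Put $\zeta=\xi/\sqrt n$ and $f=(a-b)/\zeta$, and define

$$H=\begin{pmatrix}bI&fJ^\top&0\\ fJ&aI-(f/\zeta)JJ^\top&\Gamma^\top/20\\0&\Gamma/20&bI\end{pmatrix},\qquad L=I-2H^2.$$

Since $|f|\le|f/\zeta|\le2\xi^3$, we have $\|H\|\le1$ and $\|L\|\le1$.

Place each coordinate of $H$ at the site (layer, index), with the first block in layer $4n$. Each site holds $O(1)$ nodes. Join two nodes if their sites differ by at most two in each coordinate. This fixed graph has bounded degree and $O(n^2)$ nodes and edges, and $L$ is local on it. The signal in slot $t$ is $\bar x_t=(x_t,0,0)$.

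**The filter separates (5) from (6).** If (5) holds, take $q$ from (7) and put $\psi_+=(y,\zeta q,0)$. If (6) holds, take $e$ from (8) and put $\psi_-=(x_t,0,-20fe)$. Direct multiplication gives

$$(H-aI)\psi_+=(0,0,\zeta\Gamma q/20),\qquad(H-bI)\psi_-=\big(0,fJ(x_t-Z^\top w),0\big).$$

Both have norm at most $2^{-m}$. Also $\|\psi_+-\bar x_t\|\le C\xi$ and $\|\psi_--\bar x_t\|\le Cnm/(\xi^4D)\le C\xi$.

For $|\sigma|\le1$ we have $h(1-2\sigma^2)=g(2\arcsin|\sigma|)$. Since $0\le a\le3/4$, this differs from $g(\theta_1)$ by at most $6\Lambda|\sigma-a|$. Under (5), the spectral theorem therefore gives

$$\|h(L)\bar x_t-g(\theta_1)\bar x_t\|\le C\xi+6\Lambda2^{-m}\le\varepsilon.$$

Under (6), the same holds with $g(\theta_2)$. So $\langle z_t,\bar x_t\rangle$ is within $2\varepsilon$ of $g(\theta_1)$ in the first case and of $g(\theta_2)$ in the second.

**Counting transcripts.** Alice simulates the layers below $6n$ and Bob simulates the rest. They exchange the messages that cross this middle cut, in a self-delimiting code. At the end of each slot, Alice also announces which of $g(\theta_1),g(\theta_2)$ is closer to $\langle z_t,\bar x_t\rangle$. By the previous step, the conclusion of Lemma 2 is false for this protocol.

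Suppose that the cost is at most $c_3\gamma m/\nu^2$. Then every run sends $O(c_3\gamma n^2Tm/\nu^2)$ bits, and $\log S=O(\nu)$.

Each edge crosses at most two cuts between consecutive layers. So in every run, some cut between layers $5n$ and $6n-2$, and some cut between layers $6n+2$ and $7n$, each carry $O(c_3\gamma nTm/\nu^2)$ bits. The nodes between these cuts have zero signal, and their rows of $L$ do not depend on $A$ or $B$. Hence the positions of the two cuts and their traffic determine the traffic at the middle cut.

A transmitted bit, with its edge, direction and round, is described by $O(\nu)$ bits. We may therefore take

$$E=O(c_3\gamma nTm/\nu+\nu+T).$$

Recall that $\gamma n\ge52Tm$ and that $m/\nu$ is large. For small $c_3$, condition (4) then holds, contradicting Lemma 2. The cost thus exceeds $c_3\gamma m/\nu^2\ge c\,\varepsilon^9\nu^{-2}\sqrt{D/T}$. ∎

**Remark 2.** If $\cos\theta_1$ is bounded away from $-1$, the bound also holds for shifted Laplacians with nonnegative weights, with constants depending on that distance. Decrease $1/20$ and $c_1$ until $d_i=\sum_{j\ne i}|L_{ij}|\le\min\{1,1+L_{ii}\}$. Following [23], replace node $i$ by twins $i^\pm$. Join $i^\pm$ to $j^\pm$ if $L_{ij}<0$, and to $j^\mp$ otherwise, with weight $|L_{ij}|$. Join the twins with weight $(1+L_{ii}-d_i)/2$. The resulting Laplacian has norm at most 2 and acts as $I+L$ on signals $(x,-x)$.

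## VI. Conclusions

On a graph that lasts for $T$ signals, a response of bounded variation and FIR order $D$ costs $\tilde\Theta(1+\sqrt{D/T})$ bits per edge and signal at fixed accuracy. ARMA filters attain this cost when their order is balanced against their time constant and they are run on clusters. Their latency matches that of FIR filters up to logarithms.

The result has three limits. The cost is an average over edges, and leaders carry more traffic and computation than other nodes. The lower bound is proved for deterministic protocols only. For highly oscillatory responses, the upper bound grows with the total variation, and its optimality remains open.

## Appendix

### Proof of Lemma 2

We construct an adversary that follows the protocol while keeping both (5) and (6) attainable.

**States.** The reference law gives a matrix independent $\mathcal N(0,1/n)$ entries. For Alice, the adversary keeps:

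- subspaces $W_A,W'_A$;
- fixed values of $A$ on $W_A$ and of $A^\top$ on $W'_A$;
- a Borel set of matrices of norm at most 3 that have these values and agree with the transcript.

Let $\alpha$ be the measure of this set under the reference law conditioned on the fixed values. Bob's state and its measure $\beta$ are defined likewise. Initially the subspaces are zero and $\alpha,\beta\ge1/2$.

A *query* enlarges a player's subspaces and fixes the new values, replacing the set by a section. The old measure is the Gaussian average of the measures of the sections. Call values *typical* if their section has at least half the old measure. Typical values carry at least half the mass of the set.

To *restore* a player, we repeat the following move while possible: perform at most 20 one-dimensional queries, with any values, that together multiply the measure by at least $e^{\gamma n}$.

A player is *light* if no one-dimensional query can multiply the measure by more than $e^{2\gamma n}$. A restored player stays light as long as fewer than 20 further dimensions have been queried and the measure has dropped by a factor of at most $e^{\gamma n}$. Both players start out restored.

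**Phases and witnesses.** The adversary works in phases. Between phases, the players have the same subspaces. Each phase begins by restoring one player, and the players alternate. We describe a phase in which Alice is restored, and write $W\subseteq W_A$ and $W'\subseteq W'_A$ for Bob's subspaces. For now, assume that all these subspaces have dimension at most $\gamma n$ and that the players are light whenever this is used. Both assumptions are verified below.

Let $x$ be the current signal. We maintain vectors $y,w$ such that, for every remaining $Z=A+B$,

$$x\in W,\qquad\langle x,y\rangle=1,\qquad\Pi_{W'}Zy=0,\qquad\Pi_W(Z^\top w-x)=0. \tag{9}$$

Let $\omega_+$ and $\omega_-$ be the suprema of $\|Zy\|$ and $\|Z^\top w-x\|$ over the remaining inputs. The fixed values determine the subspaces

$$F=(W_A+A^\top W'_A+B^\top W'+\mathbb Ry)^\perp,\qquad F'=(W'_A+AW_A+BW+\mathbb Rw)^\perp,$$

which have dimension at least $0.9n$. Corrections of $y$ will lie in $F$, and corrections of $w$ in $F'$. Each correction therefore increases $\|y-x\|^2$ or $\|w\|^2$ by exactly its squared norm, and preserves $\langle x,y\rangle=1$.

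**Plain queries.** Suppose we wish to add $X\perp W$ to $W$ and $X'\perp W'$ to $W'$. First enlarge Alice's subspaces to contain them, using typical values, and compute $F,F'$. We claim that Bob has jointly typical values with

$$\|\Pi_{F'}Bu\|\ge\tfrac12\|u\|\quad(u\in X),\qquad\|\Pi_FB^\top u\|\ge\tfrac12\|u\|\quad(u\in X'). \tag{10}$$

For a fixed unit $u$, the norm in question is below $3/4$ with Gaussian probability at most $e^{-cn}$. Since Bob is light, this happens on a fraction at most $e^{2\gamma n-cn}$ of his set. Take $1/12$-nets of the two unit spheres, each of size at most $25^{\gamma n}$, and use $\|B\|\le3$. For small $c_0$, condition (10) fails on less than half of the set. This proves the claim.

The vector $\Pi_{X'}Zy$ is now fixed. By (10), there is $d\in F$ with

$$\Pi_{X'}Bd=-\Pi_{X'}Zy,\qquad\|d\|\le2\|\Pi_{X'}Zy\|.$$

By the definition of $F$, the vector $Ad$ is orthogonal to $W'_A$, and $Bd$ is orthogonal to the old $W'$. Replacing $y$ by $y+d$ thus preserves (9). Since $\|Z\|\le6$, this multiplies $\omega_+$ by at most 13. We correct $w$ in the same way. If $X'=0$ then $y$ is unchanged, and if $X=0$ then $w$ is unchanged.

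**Steered queries.** Let $v$ be a unit vector orthogonal to $W_A+A^\top W'_A$. We claim that $Av$ and $Bv$ have typical values with

$$\|\Pi_{W'^\perp}Zv\|\le2\xi,\qquad\|\Pi_{F'}Zv\|\ge\xi/2, \tag{11}$$

where $F'$ is computed before the query.

Write the unknown values as $Av=\Pi_{W_A'^\perp}u_1$ and $\Pi_{W'^\perp}Bv=\Pi_{W'^\perp}u_2$, with $u_1,u_2\sim\mathcal N(0,I/n)$. By lightness, each is typical with Gaussian probability at least $e^{-2\gamma n}/2$.

We use Borell's reverse hypercontractive inequality [24]: if two standard Gaussian vectors have correlation $\pm\varrho$, and two sets each have Gaussian measure at least $\sigma$, then the vectors lie in their respective sets with probability at least $\sigma^{2/(1-\varrho)}$. Give $u_1,u_2$ correlation $-(1-\xi^2/2)$. Both values are then typical with probability at least $e^{-12c_0\xi^2n}$.

On the other hand, $u_1+u_2\sim\mathcal N(0,\xi^2I/n)$ and

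$$\Pi_{W'^\perp}Zv=\Pi_{W_A'^\perp}(u_1+u_2)+\Pi_{W'_A\cap W'^\perp}u_2.$$

The last projection has rank at most $\gamma n$. By Gaussian concentration, except with probability $3e^{-c\xi^2n}$, the last term has norm at most $\xi/2$, while $\|u_1+u_2\|\le3\xi/2$ and $\|\Pi_{F'}(u_1+u_2)\|\ge\xi/2$. These bounds imply (11). For small $c_0$ the two events intersect, which proves the claim.

After adding $v$ to $W$ and $W_A$, we preserve (9) by correcting $w$ along $\Pi_{F'}Zv$. The correction has norm at most

$$\frac2\xi\,\big|\langle v,Z^\top w-x\rangle\big|. \tag{12}$$

Transposition gives a steered query of $Z^\top v$, which corrects $y$.

**Shrinking a residual.** Given a threshold $\mu$, the following steps reduce $\omega_+$.

1. Make a plain query with $X=\mathbb R\,\Pi_{W^\perp}y$ and $X'=0$. Now $y\in W$, so $r=Zy$ is fixed. Stop if $\|r\|\le\mu$.
2. Make a plain query with $X=0$ and $X'=\operatorname{span}(r,\Pi_{W'^\perp}w)$. Now $r,w\in W'$. The correction $d$ of $y$ satisfies $\Pi_{W'}Zd=-r$ and $\|r\|/6\le\|d\|\le2\|r\|$.
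3. Make a steered query at $v=d/\|d\|$. This is allowed because $d$ was chosen in $F$ and Alice's subspaces have not changed since.

The new residual is $r+Zd=\Pi_{W'^\perp}Zd$, which has norm at most $4\xi\|r\|$.

The effect of step 3 on $w$ does not depend on $\omega_-$. Indeed, let $y$ denote the vector before the correction $d$. Since $d\perp x$, $w\in W'$ and $y\in W$, condition (9) gives

$$\langle d,Z^\top w-x\rangle=\langle Zd,w\rangle=-\langle Zy,w\rangle=-\langle y,x\rangle=-1.$$

So (12) is at most $12/(\xi\mu)$. Altogether, the new residuals satisfy

$$\omega_+^{\rm new}\le4\xi\omega_++\mu,\qquad\omega_-^{\rm new}\le13\omega_-+\frac{72}{\xi\mu}. \tag{13}$$

The transposed procedure reduces $\omega_-$, with $r=Z^\top w-x$. There the identity reads $\langle d,Zy\rangle=-\langle r,y\rangle=1$, because $w\in W'$. So (13) also holds with the two residuals exchanged.

**The two kinds of phase.** Every phase ends with a plain query that enlarges Bob's subspaces to Alice's.

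An *opening phase* starts each slot. After restoring, discard the old witnesses and announce any unit $x\in F$ as the signal. Set $y=x$ and $w=0$, and make a steered query at $x$. At the end of the phase, (9) holds and

$$\omega_+,\ \|y-x\|\le C\xi,\qquad\omega_-,\ \|w\|\le C/\xi.$$

In a *regular phase*, after restoring, we shrink $\omega_+$ with threshold $\mu=\xi^2/\sqrt m$ and then $\omega_-$ with threshold $1/\mu$. By (13) and $13^2\cdot4\xi\le1/2$, the whole phase gives

$$\omega_+^{\rm new}\le\tfrac12\omega_++C\mu/\xi,\qquad\omega_-^{\rm new}\le\tfrac12\omega_-+C/\mu.$$

The $k$-th regular phase of a slot makes $O(1)$ corrections. Those of $y$ have norm at most $C\xi(2^{-k}+m^{-1/2})$, and those of $w$ have norm at most $C\sqrt m/\xi^3$. Squared norms add. After at most $m$ regular phases we therefore have

$$\omega_+,\ \|y-x\|\le C\xi,\qquad\omega_-\le C\sqrt m/\xi^2,\qquad\|w\|\le Cm/\xi^3. \tag{14}$$

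**Following the protocol.** Each transmitted bit splits the speaker's set in two. If both parts have relative measure at least $1/S$, choose the bit with fewer complete transcripts extending it. This case occurs at most $E$ times. Otherwise choose the larger part, which lowers $\log(\alpha\beta)$ by at most $2/S$.

By (4), a single bit lowers $\log(\alpha\beta)$ by at most $\gamma n/4$, and all bits together lower it by at most $\gamma nTm/4$. Run a regular phase whenever the loss due to bits since the previous phase reaches $\gamma n/4$. There are at most $Tm$ regular phases, so some slot $t$ ends after at most $m$ of them. Stop at the end of the first such slot. Then (14) holds.

From this state, consider two separate continuations, each with $2m$ phases and no further bits. In the first, discard $w$ and shrink only $\omega_+$, with threshold zero. In the second, discard $y$ and do the same for $\omega_-$. Each phase multiplies the retained residual by at most $52\xi<1/20$, and the corrections form a geometric series.

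For $m\ge C_0$, the residual ends below $2^{-m}$, and the bound on the retained witness in (14) persists. Any input pair left by the first continuation satisfies (5), and any pair left by the second satisfies (6). Both agree with the transcript through slot $t$.

**Verifying the assumptions.** We argue by induction over the steps of either continuation. There are at most $T+Tm+2m\le4Tm$ phases. In each, the typical choices lower $\log(\alpha\beta)$ by at most 10. In particular, the sets never become empty. If $j$ restoring moves have been made, then

$$0\ge\log(\alpha\beta)\ge j\gamma n-\log4-\gamma nTm/4-40Tm.$$

Since $\gamma n\ge52Tm$, this gives $j\le Tm$. Apart from restoring and the final query, a phase adds at most 8 dimensions per player. All queried subspaces therefore have dimension at most $20Tm+32Tm\le\gamma n$.

Finally, lightness of a player is used only in the phase in which that player was restored and in the next one. Its last use is just before the final query of the next phase. By then, at most 16 dimensions have been queried since restoring, and the logarithm of the measure has dropped by at most $\gamma n/2+20\le\gamma n$. The player is therefore light at every use. ∎
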